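# A Short Proof of the Regret Bound for Convex Repeated Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the regret bound of Shalev-Shwartz and Singer for dual-incrementing algorithms. We write the dual objective as a sum of affine functions whose slopes cancel, so that the sum may be evaluated at any point. Evaluating it at the competing vector bounds the dual from above, and evaluating it at the learner's prediction bounds its increase from below. The proof covers the entire family of algorithms with the original constants, and the only result it quotes is Taylor's formula in one variable.

## 1 Introduction

Online learning and boosting can both be described as a game in which a learner repeatedly picks a vector and an environment then charges it according to a convex loss function. The learner wishes to pay little more than the best fixed vector would have paid. Shalev-Shwartz and Singer [9] proved that this goal is met by every algorithm that raises a certain dual objective, on each trial, at least as much as a sub-gradient step would. Their theorem leaves the learner a great deal of freedom. In particular, the learner may revise the dual variables of all past trials.

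In this paper we prove their theorem directly from the definitions. The original analysis treats its two inequalities with separate tools. The upper bound on the dual comes from a Lagrangian and the weak duality theorem. The lower bound uses a lemma on conjugates whose proof invokes the biconjugation theorem. We obtain both inequalities from a single identity. The dual variables place one plane under each loss and one under the complexity function, and the heights of these planes add up to the dual objective at every point. It remains only to choose where to measure the heights. Neither convexity nor closedness of the functions is used.

We fix our notation in Sec. 2 and recall the algorithms in Sec. 3. The identity is given in Sec. 4 and the regret bound is proved in Sec. 5. In Sec. 6 we show by example that the familiar short proof for the sub-gradient update does not cover the whole family. Earlier proofs and the origins of our ingredients are discussed in Sec. 7. A variant for strongly convex complexity functions is deferred to Appendix A.

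## 2 Mathematical Background

Throughout, $\Omega$ is a non-empty subset of $\mathbb{R}^n$. The Fenchel conjugate of $F:\Omega\to\mathbb{R}$ is $F^*(g)=\sup_{v\in\Omega}(\langle g,v\rangle-F(v))$. A vector $g$ is a sub-gradient of $F$ at $u\in\Omega$, written $g\in\partial F(u)$, if $F(v)\ge F(u)+\langle g,v-u\rangle$ for all $v\in\Omega$.

The *plane of slope $g$ under $F$* is the function

$$F[g](u)\;=\;\langle g,u\rangle-F^*(g)\;=\;\inf_{v\in\Omega}\big(F(v)+\langle g,u-v\rangle\big). \tag{1}$$

It is either affine in $u$ or identically $-\infty$. For $u\in\Omega$, the choice $v=u$ in the infimum gives the value $F(u)$, and $g\in\partial F(u)$ says exactly that no other choice gives less. Hence

$$F[g](u)\le F(u),\qquad\text{with equality if } g\in\partial F(u). \tag{2}$$

We also use Taylor's formula: if $\varphi:\mathbb{R}\to\mathbb{R}$ is twice differentiable and $c>0$, then $\varphi(c)=\varphi(0)+c\,\varphi'(0)+\frac{c^2}{2}\varphi''(s)$ for some $s\in(0,c)$.

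## 3 Convex Repeated Games and the Template Algorithm

The definitions in this section are those of [9]. On each trial $t=1,\dots,T$, the learner predicts $\omega_t\in\Omega$, receives a function $\ell_t:\Omega\to\mathbb{R}$, and pays $\ell_t(\omega_t)$. Fix a complexity function $f:\Omega\to\mathbb{R}$ with a differentiable conjugate, and a scalar $c>0$. The dual objective of a tuple of vectors $\lambda=(\lambda_1,\dots,\lambda_T)$ is

$$\mathcal{D}(\lambda)=-f^*\Big(\sum_{i=1}^T\lambda_i\Big)-c\sum_{i=1}^T\ell_i^*(-\lambda_i/c). \tag{3}$$

A *dual-incrementing algorithm* starts from $\lambda^1=(0,\dots,0)$. On trial $t$ it predicts

$$\omega_t=\nabla f^*(\theta_t),\qquad\text{where }\ \theta_t=\sum_{i=1}^T\lambda_i^t. \tag{4}$$

It then moves to any tuple $\lambda^{t+1}$ such that, for some $g_t\in\partial\ell_t(\omega_t)$,

$$\text{(i)}\ \ \mathcal{D}(\lambda^{t+1})\ge\mathcal{D}(\mu^t),\qquad\qquad\text{(ii)}\ \ \lambda_i^{t+1}=0\ \text{ for all } i>t, \tag{5}$$

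where $\mu^t$ is $\lambda^t$ with its $t$-th vector replaced by $-c\,g_t$. As in [9], a run of the algorithm presupposes that $\omega_t\in\Omega$ and that $g_t$ exists.

The *sub-gradient update* sets $\lambda^{t+1}=\mu^t$. The *aggressive update* maximizes $\mathcal{D}$ over the $t$-th vector. Eq. (5) also permits updates that change all of the first $t$ vectors.

## 4 The Dual Objective as a Sum of Planes

Let $\lambda$ be any tuple and let $\theta=\sum_i\lambda_i$. Adding $\langle\theta,u\rangle-\sum_i\langle\lambda_i,u\rangle=0$ to Eq. (3) gives

$$\mathcal{D}(\lambda)\;=\;f[\theta](u)+c\sum_{i=1}^T\ell_i[-\lambda_i/c](u)\qquad\text{for every } u. \tag{6}$$

The left-hand side does not involve $u$, so we may choose $u$ anew each time we use this identity.

## 5 Analysis

The lemma and theorem below are Lemma 2 and Thm. 1 of [9], with the assumptions of convexity and closedness dropped.

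**Lemma 1** *Assume that $f^*$ is twice differentiable on $\mathbb{R}^n$ and that $f^*(0)=\ell_1^*(0)=\dots=\ell_T^*(0)=0$. For every run of a dual-incrementing algorithm there are vectors $\theta'_1,\dots,\theta'_T$ such that, with $q_t=\langle g_t,\nabla^2f^*(\theta'_t)\,g_t\rangle$,*

$$c\sum_{t=1}^T\ell_t(\omega_t)-\frac{c^2}{2}\sum_{t=1}^Tq_t\;\le\;\mathcal{D}(\lambda^{T+1})\;\le\;\inf_{\omega\in\Omega}\Big(f(\omega)+c\sum_{t=1}^T\ell_t(\omega)\Big). \tag{7}$$

**Proof** Evaluate Eq. (6) at any $\omega\in\Omega$. Each plane lies under its function, which gives the right inequality.

Now evaluate Eq. (6) at $\omega_t$. Passing from $\lambda^t$ to $\mu^t$ moves only two planes.

- The plane under $\ell_t$ changes from $\ell_t[0]\equiv0$, since $\lambda^t_t=0$, to $\ell_t[g_t]$. By Eq. (2), its height rises by $\ell_t(\omega_t)$.
- The height of the plane under $f$ changes from $\varphi(0)$ to $\varphi(c)$, where $\varphi(s)=\langle\theta_t-sg_t,\omega_t\rangle-f^*(\theta_t-sg_t)$. By Eq. (4), $\varphi'(0)=0$. Taylor's formula thus gives $\varphi(c)-\varphi(0)=-\frac{c^2}{2}q_t$, with $\theta'_t=\theta_t-sg_t$ for some $s\in(0,c)$.

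Therefore

$$\mathcal{D}(\lambda^{t+1})\;\ge\;\mathcal{D}(\mu^t)\;=\;\mathcal{D}(\lambda^t)+c\,\ell_t(\omega_t)-\tfrac{c^2}{2}\,q_t .$$

Since $\mathcal{D}(\lambda^1)=0$, the left inequality follows by induction on $t$. ∎

**Theorem 1** *In the setting of Lemma 1, let $U$ satisfy $\frac1T\sum_{t=1}^Tq_t\le2U$. Then every $\omega\in\Omega$ satisfies*

$$\frac1T\sum_{t=1}^T\ell_t(\omega_t)-\frac1T\sum_{t=1}^T\ell_t(\omega)\;\le\;\frac{f(\omega)}{cT}+cU .$$

*For $c=1/\sqrt T$, the right-hand side equals $(f(\omega)+U)/\sqrt T$.*

**Proof** Compare the two ends of Eq. (7) and divide by $cT$. ∎

The second regret bound of [9, Appendix D] is another rearrangement of Eq. (7). If $q_t\le2U\ell_t(\omega_t)$ for all $t$ and $cU<1$, then

$$\sum_{t=1}^T\ell_t(\omega_t)\le\frac{1}{1-cU}\Big(\frac{f(\omega)}{c}+\sum_{t=1}^T\ell_t(\omega)\Big).$$

In applications, $\ell_t$ is often defined on a set larger than $\Omega$, with its conjugate and sub-gradients taken over that set. Eq. (2) still holds on $\Omega$ in this case, so the proofs are unchanged.

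## 6 An Example from Online Learning

For the sub-gradient update there is a well-known short analysis [5]. It bounds the linearized regret $\sum_t\langle g_t,\omega_t-\omega\rangle$, which is at least the true cumulative regret. The following regression problem shows that this intermediate bound is false for the aggressive update.

Let $\Omega=\mathbb{R}$, $f(\omega)=\omega^2/2$, $\ell_t(\omega)=|\omega-t/T|$ and $c=1/\sqrt T$, where $T\ge2$. Then

$$\mathcal{D}(\lambda)=-\frac12\Big(\sum_i\lambda_i\Big)^2+\sum_i\frac iT\,\lambda_i$$

if $|\lambda_i|\le c$ for all $i$, and $\mathcal{D}(\lambda)=-\infty$ otherwise. When $\theta_t=(t-1)/T$, the maximizing value of $\lambda_t$ is $1/T\le c$. By induction, the aggressive update predicts $\omega_t=(t-1)/T$, where the only sub-gradient of $\ell_t$ is $g_t=-1$.

Thm. 1 applies with $U=1/2$ and bounds the cumulative regret against $\omega=1$ by $\sqrt T$. However,

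$$\sum_{t=1}^Tg_t\,(\omega_t-1)=\sum_{t=1}^T\Big(1-\frac{t-1}{T}\Big)=\frac{T+1}{2}>\sqrt T .$$

Thus the full theorem cannot be proved by bounding the linearized regret.

## 7 Related Work and Discussion

The results and the algorithms are due to Shalev-Shwartz and Singer [9]. Theirs is the simplest earlier proof of the full statement that we know, and their method was carried over to strongly convex losses in [4]. We keep two of its steps, namely following $\mathcal{D}$ from trial to trial and applying Taylor's formula. Both are called for by the statement, whose hypothesis is a per-trial inequality for $\mathcal{D}$ and whose conclusion contains Hessians. We remove the duplicated primal variables, the Lagrangian, the appeal to weak duality and the biconjugation theorem. We also avoid matching a first-order Taylor term against a conjugate of the loss. At $\omega_t$ that term vanishes, and the loss appears directly as the height of a plane. The simplification therefore lies in the tools and the calculation, while the outline remains that of [9].

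Other short analyses apply to parts of the family:

- Kakade, Shalev-Shwartz and Tewari [5] treat the sub-gradient update, using the Fenchel-Young inequality, smoothness of $f^*$, induction and linearization. For that update alone our proof is no shorter than theirs. It reaches the whole family in about as many steps, which by Sec. 6 their route cannot do.
- McMahan [6] and Orabona [7] analyze learners that minimize a regularized sum of past losses or of surrogates for them.
- The closest later work is by Chen and Orabona [1]. They allow any new dual vector that is at least as good as the sub-gradient, and they also allow the regularizer to vary with time. Their algorithm never revises earlier dual vectors, and their proof starts from a separate regret identity of [7].

Our ingredients are classical. The description of conjugates by supporting planes can be found in Rockafellar [8], and Eq. (2) is the Fenchel-Young inequality with its equality case. Jaggi [3] uses supporting planes as an elementary approach to weak duality. Subtracting Eq. (6) from the primal objective gives the decomposition of the duality gap into Fenchel-Young gaps, which is familiar from dual coordinate ascent [2, 10]. Our contribution is the observation that this identity, evaluated at the competitor and at the prediction, yields both halves of the analysis of [9].

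## A Strongly Convex Complexity Functions

The regret bound is often stated with strong convexity of $f$ in place of a Hessian of $f^*$. This variant is not needed above. To obtain it, we replace Taylor's formula by the standard argument that the conjugate of a strongly convex function is smooth.

Let $\|\cdot\|$ be a norm with dual norm $\|\cdot\|_*$, and let $\sigma>0$. A function $f$ on a convex set $\Omega$ is *closed* if its sub-level sets are closed in $\mathbb{R}^n$. It is *$\sigma$-strongly convex* if for all $u,v\in\Omega$ and $\alpha\in(0,1)$,

$$f(\alpha v+(1-\alpha)u)\le\alpha f(v)+(1-\alpha)f(u)-\tfrac\sigma2\alpha(1-\alpha)\|v-u\|^2. \tag{8}$$

**Lemma 2** *Let $f$ be closed and $\sigma$-strongly convex, and assume that $f^*(0)=\ell_1^*(0)=\dots=\ell_T^*(0)=0$. Then $f^*$ is differentiable, and Eq. (7) and the bound of Thm. 1 hold with $q_t=\|g_t\|_*^2/\sigma$.*

**Proof** Fix $\theta$ and let $G=f-\langle\theta,\cdot\rangle$. Since $f^*(0)=0$, we have $f\ge0$, so Eq. (8) with $\alpha=1/2$ gives $f(v)\ge\frac\sigma4\|v-u\|^2-f(u)$. Thus the closed function $G$ has bounded sub-level sets and attains its minimum at some $z\in\Omega$.

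The function $G$ also satisfies Eq. (8). Take $u=z$, bound the left-hand side from below by $G(z)$, rearrange, divide by $\alpha$ and let $\alpha\to0$. This yields $G(v)-G(z)\ge\frac\sigma2\|v-z\|^2$. Hence, for every $h$,

$$f(z)\;\ge\;f[\theta-h](z)\;=\;f(z)+\inf_{v\in\Omega}\big(G(v)-G(z)+\langle h,v-z\rangle\big)\;\ge\;f(z)-\frac{\|h\|_*^2}{2\sigma}.$$

It follows that $h\mapsto\langle\theta-h,z\rangle-f^*(\theta-h)$ has value $f(z)$ and gradient zero at $h=0$. In particular, $\nabla f^*(\theta)=z$.

Now take $\theta=\theta_t$ and $h=c\,g_t$, so that $z=\omega_t$. The last display gives $\varphi(c)-\varphi(0)\ge-\frac{c^2}{2}q_t$ for the function $\varphi$ in the proof of Lemma 1. With this inequality in place of Taylor's formula, that proof gives Eq. (7), and the regret bound follows as before. ∎
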